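\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\MI}{MI}
\allowdisplaybreaks

\begin{document}

\title{\bf Distributed Inference for Spatial Extremes without Regularity: Limit Experiments under a Communication Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Divide-and-conquer methods for spatial extremes give each block of sites to a separate computing node. Their theory presumes a regular likelihood, which is unavailable when the extreme value shape $\xi$ is at most $-1/2$. We determine what a fixed number of nodes can learn from $n$ independent replicates with $o(n)$ bits of interactive communication when regularity fails. We assume that the joint density is locally comparable to the product of the block marginals, and consider alternatives at Hellinger distance $O(n^{-1/2})$ whose rescaled likelihood ratios converge in probability. Every protocol then behaves as it would under a reduced model. In that model the score is replaced by its additive projection, singular information on events that are rare for a single node is kept, and all other singular information is erased. A two-round protocol, tuned to the centre of the local model, attains this bound if the rare observations can be coded within the budget. We apply the theory to the censored Brown--Resnick model at fixed sites, with a common shape and smoothness below two, for budgets $\log n\ll b_n\ll n$. If $\xi<-1/2$, the upper endpoints have the same Poisson limit experiment as with pooled data. If $\xi=-1/2$ and $b_n=n^{\gamma+o(1)}$, their information is exactly $\gamma J+(1-\gamma)J_*$, where $J$ is the pooled and $J_*$ the additive information.
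\end{abstract}

\section{Introduction}\label{s:intro}

Spatial partitioning makes it practical to fit max-stable processes (MSPs) at many sites. Hector and Reich (2022), building on Hector and Song (2021), fit a censored pairwise likelihood in each block and combine the estimates by the generalized method of moments. Their conditions require a support that does not move with the parameter, and they remark that likelihood estimation breaks down for shapes below $-1/2$. Two questions therefore arise together: what replaces Fisher information for such an MSP, and how much of it survives partitioning? We answer both, for a fixed number of sites and a growing number of replicates, with three tools: (i) a finite-sample bound on what an interactive protocol can detect when the joint density is comparable to a product; (ii) a reduction theorem for local models that need not be differentiable in quadratic mean; and (iii) the limit experiments of the Brown--Resnick model for $\xi\le-1/2$, with and without a budget.

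For one site, the non-regular theory is classical. An upper endpoint is estimated at rate $n^{|\xi|}$ if $\xi<-1/2$ and at rate $(n\log n)^{1/2}$ if $\xi=-1/2$ (Woodroofe, 1972; Ibragimov and Has'minskii, 1981; Smith, 1985). Limits with a Gaussian and a Poisson factor also occur in regression (Chernozhukov and Hong, 2004). B\"ucher and Segers (2017) treat the generalized extreme value (GEV) family for $\xi>-1/2$, and Dombry, Engelke and Oesting (2016) treat multivariate max-stable laws with known margins. All of this work uses pooled data.

Estimation from separately compressed, dependent sources is reviewed by Han and Amari (1998). For two sources with finite alphabets, Amari (1989) identified the Fisher information available at zero rate to encoders that are symmetric in the replicates. It is the information in the projection of the score onto sums of functions of one source each. Watanabe (2018) obtained second-order testing results under the same symmetry restriction. For arbitrary interactive protocols, Hadar, Liu, Polyanskiy and Shayevitz (2019) proved sharp bounds for estimating a Gaussian or binary correlation, and Liu (2021) studied rare binary events and density estimation with two nodes. The additive formula itself is thus not ours. Our concern is the information that no score describes.

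We show that this singular information is of two kinds. If it lies on an event that is rare for one node, that node can point to the relevant replicates, and the others can send them. If it lies on an event that is rare only jointly, no protocol with $o(n)$ bits recovers any of it. Endpoints are of the first kind. At $\xi=-1/2$ their information is spread evenly over $\log n$ levels of rarity, and the budget determines how many levels can be pooled. This gives an exact trade-off between communication and efficiency for any fixed number of nodes.

The proofs borrow the cut-and-paste identity for Hellinger distance from Bar-Yossef, Jayram, Kumar and Sivakumar (2004) and Jayram (2009). They also use conditioning on one party's past and the other's future, as in Braverman and Rao (2014). We combine these with an orthogonal decomposition of the score. Pointing to an extreme replicate was used for correlation estimation by Hadar and Shayevitz (2019).

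Section \ref{s:setup} introduces the model and the protocols. Section \ref{s:general} contains the general theory, which Section \ref{s:end} applies to endpoints. Section \ref{s:ex} gives two examples. Formal conditions and all proofs are in the Appendices.

\section{Problem Set-up}\label{s:setup}

\subsection{The Max-Stable Process}

Fix distinct sites $\boldsymbol s_1,\ldots,\boldsymbol s_d\in\R^2$ and put $\Gamma_{jl}=2(\|\boldsymbol s_j-\boldsymbol s_l\|/\phi)^\alpha$, with $\phi>0$ and $0<\alpha<2$. On the Gumbel scale, the Brown--Resnick vector $Z$ is the coordinatewise maximum of a Poisson process on $\R^d$ with intensity $\lambda$ (Kabluchko, Schlather and de Haan, 2009). For any $j$, $\lambda(z)$ equals $e^{-z_j}$ times a nonsingular Gaussian density of $(z_l-z_j)_{l\ne j}$, with means $-\Gamma_{jl}/2$ and covariances $(\Gamma_{jl}+\Gamma_{jm}-\Gamma_{lm})/2$. Hence $\lambda(z+T\one)=e^{-T}\lambda(z)$, and $\Theta=-\nabla^2\log\lambda$ is a constant matrix with $\Theta\one=0$.

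GEV margins with locations $\mu_j$, scales $\sigma_j$ and common shape $\xi=-\kappa<0$ give
\[
Y_j=e_j-\tau_j\exp(-\kappa Z_j),\qquad \tau_j=\sigma_j/\kappa,\quad e_j=\mu_j+\tau_j .
\]
The parameters are the endpoints $e=(e_j)$ and $\psi=(\log\tau_1,\ldots,\log\tau_d,\kappa,\alpha,\phi)$. The sites are split into blocks $\mD_1,\ldots,\mD_K$, with $K\ge2$. Node $k$ observes $\max(Y_j,u_j)$, $j\in\mD_k$, in each of $n$ independent replicates. The thresholds $u_j\in[-\infty,e_j)$ are fixed, and $u_j=-\infty$ means no censoring.

\subsection{Protocols and Limit Experiments}

In general, write a replicate as $X=(X_1,\ldots,X_K)$, with values in a product of standard Borel spaces. Superscripts index replicates, and $P_k$ is the $k$th marginal of a law $P$.

In a \emph{$b$-bit protocol}, the nodes write at most $b$ bits in total on a common board. The board determines who writes next and when to stop. Each bit may depend on the board, the writer's data and private randomness. The transcript $M$ takes at most $2^b$ values, and
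\begin{equation}\label{e:rect}
\Pr(M=m\mid\text{data})=\prod_{k=1}^K f_k(m;X_k^1,\ldots,X_k^n)
\end{equation}
for some $f_k\ge0$. Our bounds use only these two properties, and extend to shared randomness by conditioning on it. Let $\sM(Q)$ be the law of $M$ when the replicates have law $Q$.

An experiment $\mathcal E$ is the \emph{limit experiment at budget $b_n$} for a local model $(Q_{n,h})_h$ if, on every finite set of values of $h$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the transcripts of every sequence of $b_n$-bit protocols can be simulated from $\mathcal E$ with total variation error tending to zero;
\item the transcripts of one such sequence converge to $\mathcal E$ in Le Cam's distance.
\end{enumerate}
Risk lower bounds in $\mathcal E$ then apply to all distributed procedures. For bounded losses, the risks of $\mathcal E$ are attainable on finite parameter sets (Le Cam, 1986). The notion is local: the protocol in (ii) may depend on the centre of the model.

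We write $\|\nu\|$ for the total variation norm of a signed measure. The measure $\hh(P,Q)=(\sqrt{dP}-\sqrt{dQ})^2$ has total mass $H^2(P,Q)$.

\section{A General Theory for Partitioned Data}\label{s:general}

\subsection{What a Protocol Can Detect}

For a product law $\Pi=\pi_1\otimes\cdots\otimes\pi_K$ and a finite measure $\mu$, define
\begin{equation}\label{e:R}
\mR_\mu(\delta)=\sum_{k=1}^K\sup\Big\{\int\eta(x_k)\,d\mu:\ 0\le\eta\le1,\ \int\eta\,d\pi_k\le\delta\Big\}.
\end{equation}
The $k$th term is the mass that node $k$ can capture by flagging a fraction $\delta$ of the replicates.

\begin{theorem}\label{t:detect}
Let $\Pi=P_1\otimes\cdots\otimes P_K$ and suppose that $c\Pi\le P\le\Pi/c$ for some $c>0$. Let $Q$ be any law with $nH^2(P,Q)\le L$. For $n\ge2$ and $b\ge1$, put
\[
E_b=n\sum_{k=1}^KH^2(P_k,Q_k)+n\mR_{\hh(P,Q)}(b/n).
\]
Every $b$-bit protocol satisfies $\|\sM(P)-\sM(Q)\|\le CE_b^{1/4}$, where $C$ depends only on $(K,c,L)$.

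Conversely, suppose that each $X_k$ takes at most $n^L$ values and that $E_b\ge\varepsilon>0$. Then some protocol with $C'b\log n$ bits has $\|\sM(P)-\sM(Q)\|\ge c'$, where $C',c'>0$ depend only on $(K,L,\varepsilon)$.
\end{theorem}

Under these conditions, and up to a logarithmic factor in the budget, a local alternative can be detected in only two ways. A node can examine its own marginal, or it can flag replicates for pooling. No smoothness is needed, and $Q$ need not have a density. Two signs with correlation $n^{-1/2}$ give the distributional Gap-Hamming problem (Chakrabarti and Regev, 2012; Hadar et al., 2019). Mass $1/n$ placed on the diagonal of a uniform cube gives a multiparty problem of disjointness type (Bar-Yossef et al., 2004). In both cases $E_b=O(b/n)$.

\subsection{Local Model Reduction}

Under extremal dependence, $P$ is not uniformly comparable to a product. We now require this only on an increasing sequence of product sets, and identify exactly what is retained.

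Consider alternatives with $nH^2(P,Q_{n,h})=O(1)$ and
\[
\sqrt n\,(dQ_{n,h}/dP-1)\to g_h\quad\text{in $P$-probability}.
\]
The function $g_h$ is the smooth part of the perturbation. The remaining Hellinger mass lies on sets of vanishing probability. Let
\[
A_n=\bigcup_{k=1}^K\{x:x_k\in B_{n,k}\},\qquad P_k(B_{n,k})\to0,
\]
collect all of the mass that lies on events rare for a single node. For finitely many $h$, such sets always exist along a subsequence; see Appendix \ref{a:c}.

Call a function \emph{additive} if it equals $\sum_ka_k(x_k)$ almost surely, with measurable $a_k$. The additive functions form a closed subspace $\mA$ of $L^2(P)$, as shown in Appendix \ref{a:red}. Let $g_h^*$ be the projection of $g_h$ onto $\mA$, and let $[y]$ denote $y$ clipped to $[-1/2,1/2]$. The \emph{reduced model} is
\begin{equation}\label{e:red}
Q^*_{n,h}\ \propto\ 1_{A_n}Q_{n,h}+1_{A_n^c}\big(1+[g^*_h/\sqrt n]\big)P .
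\end{equation}

\begin{theorem}\label{t:reduce}
Assume conditions \ref{c:1}--\ref{c:3} of Appendix \ref{a:c}, which formalize the assumptions above on $P$, $Q_{n,h}$ and $A_n$. If $b_n=o(n)$, then for every $h$,
\[
\sup\|\sM(Q_{n,h})-\sM(Q^*_{n,h})\|\to0,
\]
where the supremum is over all $b_n$-bit protocols.
\end{theorem}

Thus the smooth part is projected, the singular part on $A_n$ is kept, and the singular part outside $A_n$ has no effect on any transcript.

\subsection{Implementation: a Two-Round Protocol}\label{ss:prot}

Suppose that the $g_h^*$ span a finite-dimensional space, and fix a basis. The following protocol is run until it ends or exhausts the budget.
\begin{enumerate}[itemsep=0pt]
\item Node $k$ flags the replicates with $X_k^i\in B_{n,k}$ by posting their indices.
\item Every node posts a finite code of its data for each flagged replicate. For each basis function $\sum_ka_k(x_k)$, node $k$ also posts the sum of $a_k(X_k^i)$ over unflagged replicates, rounded to an integer and reduced modulo $n^2$.
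\end{enumerate}

\begin{theorem}\label{t:attain}
In the setting of Theorem \ref{t:reduce}, suppose that the $g_h^*$ span a finite-dimensional space and that flagged replicates can be coded within the budget, as in \ref{c:4}. On every finite set of $h$, Le Cam's distance between this transcript and $n$ pooled replicates from $Q^*_{n,h}$ tends to zero. Hence any limit of the reduced experiments is the limit experiment at budget $b_n$.
\end{theorem}

\section{Application to Finite Upper Endpoints}\label{s:end}

\subsection{Local Model Specification}

Fix $(e_0,\psi_0)$ in the model of Section \ref{s:setup}, with $\kappa\ge1/2$. From now on $\kappa$, $\tau_j$ and $\lambda$ refer to this point. For $h=(t,v)\in\R^d\times\R^{d+3}$, let $Q_{n,h}$ be the law of a censored replicate when
\[
e_j=e_{0j}+\tau_ja_nt_j,\qquad\psi=\psi_0+v/\sqrt n,\qquad
a_n=\begin{cases}n^{-\kappa},&\kappa>1/2,\\(n\log n)^{-1/2},&\kappa=1/2.\end{cases}
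\]
Put $P=Q_{n,0}$. Let $g$ be the score for $\psi$ with the endpoints fixed, and let $g^*$ be its projection onto $\mA$. Set $I=E(gg^\top)$ and $I_*=E(g^*g^{*\top})$. For a positive semidefinite matrix $S$, let $\mG(S)$ be the experiment that observes $N(Sv,S)$ at parameter $v$.

\subsection{Shapes below $-1/2$}

Let $\widetilde\lambda$ be the density of the image of $\lambda(z)\,dz$ under $z\mapsto(e^{-\kappa z_j})_j$, extended by zero outside $(0,\infty)^d$. Let $\mP$ be the experiment that observes a Poisson process with intensity $\widetilde\lambda(\cdot+t)$.

\begin{theorem}\label{t:poisson}
Let the sites, blocks and thresholds be fixed, with $0<\alpha<2$ and common shape $\xi<-1/2$. The pooled experiments converge to $\mP\otimes\mG(I)$. If $b_n/\log n\to\infty$ and $b_n=o(n)$, the limit experiment at budget $b_n$ is $\mP\otimes\mG(I_*)$.
\end{theorem}

The endpoints therefore lose nothing to partitioning, even with the dependence, scale and shape parameters unknown. It is enough to pool an arbitrarily slowly growing number of extreme replicates.

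\subsection{The Critical Shape}

Let $\kappa=1/2$ and write $\bar z=\max_jz_j$. Let $\mH$ be the Hilbert space of functions with $s(z+T\one)=e^{T/2}s(z)$ and finite norm under
\[
\langle s,s'\rangle=\int_{0\le\bar z<1}s(z)s'(z)\lambda(z)\,dz.
\]
Define $\zeta_j(z)=-e^{z_j/2}\{2\partial_j\log\lambda(z)+1\}$. Let $\zeta_j^*$ be its projection onto the closed subspace of functions in $\mH$ that are additive over the blocks. Let $J$ and $J_*$ be the Gram matrices of $(\zeta_j)$ and $(\zeta_j^*)$.

\begin{theorem}\label{t:critical}
Let the sites, blocks and thresholds be fixed, with $0<\alpha<2$ and common shape $\xi=-1/2$. The pooled experiments converge to $\mG(J)\otimes\mG(I)$. Suppose that $b_n/\log n\to\infty$, $b_n=o(n)$ and $\log b_n/\log n\to\gamma\in[0,1]$. Then the limit experiment at budget $b_n$ is
\[
\mG\big(\gamma J+(1-\gamma)J_*\big)\otimes\mG(I_*).
\]
With $R_{jl}=\exp(-\Gamma_{jl}/8)$ and $\circ$ denoting the entrywise product,
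\[
J=\mathrm{Id}+4R\circ\Theta,\qquad J_*\succeq R^{-1},
\]
and $J_*=R^{-1}$ when each node holds one site.
\end{theorem}

In particular, $\{\gamma J+(1-\gamma)J_*\}^{-1}$ is the local asymptotic covariance bound for the vector with entries $(n\log n)^{1/2}(\widehat e_j-e_j)/\tau_j$.

\section{Examples}\label{s:ex}

In the first example, $\xi=-1/2$, each node holds one site, and the sites share an endpoint and a scale. The information for the common endpoint is $\one^\top\{\gamma J+(1-\gamma)R^{-1}\}\one$. We evaluate it under strong dependence, letting $\phi\to\infty$, so that $\Gamma=\epsilon\Gamma_0$ with $\epsilon\to0$.

Since $\Theta\one=0$, and $\Theta$ without its first row and column inverts the covariance of the increments from site 1,
\[
\one^\top J\one=d+4\sum_{j,l}(R_{jl}-1)\Theta_{jl}\to d-\tfrac12\sum_{j,l}\Gamma_{jl}\Theta_{jl}=2d-1.
\]
Next, $(\one^\top R^{-1}\one)^{-1}$ is the minimum of $y^\top Ry=1-\epsilon y^\top\Gamma_0y/8+O(\epsilon^2|y|^2)$ over $\one^\top y=1$. On that hyperplane $-y^\top\Gamma_0y\ge c|y|^2-C$, so the minimum tends to one. The efficiency relative to pooling therefore tends to
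\[
\frac{1+2\gamma(d-1)}{2d-1}.
\]
For $d=25$ this is $1/49$ with a polylogarithmic budget and $25/49$ with $\sqrt n$ bits.

The second example shows how much the direction of a singularity matters. Three nodes observe the coordinates of a point in $[0,1]^3$ with density
\[
1+\tfrac12\operatorname{sgn}(x_1+\epsilon x_2-\theta)\operatorname{sgn}(x_2-\tfrac12)\operatorname{sgn}(x_3-\tfrac12),\qquad\theta=\tfrac12+h/n.
\]
Here $g_h=0$. If $\epsilon=0$, take $A_n=\{|x_1-1/2|\le\rho_n/n\}$ with $\rho_n\to\infty$ slowly, and code the two signs and $x_1$ to precision $n^{-2}$. Any budget with $b_n/\log n\to\infty$ then retains the whole pooled experiment, although no marginal depends on $\theta$. If instead $\epsilon\in(0,1/2]$ is fixed, the marginals of $n\hh(P,Q_{n,h})$ have bounded densities. We may take $A_n=\varnothing$, and a transcript of $o(n)$ bits has asymptotically the same law for every $h$.

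\section{Discussion}

For short-tailed spatial extremes, the results suggest supplementing blockwise summaries with the complete records of the most extreme replicates. Below the critical shape, a slowly growing number of records gives all of the endpoint information. At the critical shape, the gain is proportional to the logarithm of their number.

The theory has limits. The numbers of sites and blocks are fixed, the blocks are disjoint, the replicates are independent, and the censored max-stable model is exact. The attaining protocols depend on the centre of the local model, and we have not analysed versions based on a pilot estimate. We have counted communication only, and evaluating the projections may itself be costly. Growing dimension and overlapping blocks are natural next problems.

\appendix
\section{Appendices}

\subsection{Conditions for asymptotic results}\label{a:c}

A sequence of measures $\mu_n$ is \emph{diffuse} if its masses are bounded and, for each $k$, $\mu_n\{x_k\in B_n\}\to0$ whenever $P_k(B_n)\to0$. The notation $dQ/dP$ refers to the absolutely continuous part of $Q$.

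\begin{enumerate}[label=(C\arabic*)]
\item\label{c:1} $P$ has a density with respect to $P_1\otimes\cdots\otimes P_K$. There are increasing product sets $C^j=\prod_kC_k^j$, with $P_k(C^j_k)\to1$, on each of which this density is bounded above and away from zero.
\item\label{c:2} For each $h$, $nH^2(P,Q_{n,h})=O(1)$ and $\sqrt n(dQ_{n,h}/dP-1)\to g_h$ in $P$-probability.
\item\label{c:3} $A_n=\bigcup_k\{x_k\in B_{n,k}\}$ with $P_k(B_{n,k})\to0$, and $n1_{A_n^c}\hh(P,Q_{n,h})$ is diffuse for each $h$.
\item\label{c:4} Each node has an $\ell_n$-bit code of its observation, with $\{1+nP(A_n)\}(\ell_n+\log n)=o(b_n)$. There are measures $m_n$ and functions $\varpi_{n,h}\ge0$ of the $K$ codes such that $n\int_{A_n}(\sqrt{dQ_{n,h}}-\sqrt{\varpi_{n,h}\,dm_n})^2\to0$ for each $h$.
\end{enumerate}

Under \ref{c:2}, the functions $2\sqrt n\{(dQ_{n,h}/dP)^{1/2}-1\}$ are bounded in $L^2(P)$, tend to $g_h$ in probability, and have mean $-\sqrt nH^2(P,Q_{n,h})\to0$. Hence $g_h\in L^2(P)$ and $Eg_h=0$.

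For finitely many $h$, \ref{c:3} can be arranged along a subsequence, by the argument of the biting lemma (Brooks and Chacon, 1980). Put $\mu_n=n\sum_h\hh(P,Q_{n,h})$. Pass to a subsequence on which $\sup\{\mu_n\{x_k\in B\}:P_k(B)\le1/j\}$ converges for all $j$ and $k$. These limits decrease to some $\beta_k$ as $j\to\infty$. Choose $B_{n,k}$ with $P_k(B_{n,k})\to0$ and $\mu_n\{x_k\in B_{n,k}\}\to\beta_k$. Enlarging $B_{n,k}$ by sets of vanishing probability cannot raise this limit, which gives \ref{c:3}.

We use the following facts about experiments with a finite parameter set (Le Cam, 1986). Convergence in Le Cam's distance is equivalent to weak convergence of the laws of the posterior under the uniform prior. It is also equivalent to convergence of the Hellinger transforms $\int\prod_hq_h^{\beta_h}$ for all probability vectors $\beta$.

\subsection{Derivatives of the transcript law}

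Each summand of \eqref{e:R} is nondecreasing and concave in $\delta$, and subadditive in $\mu$. Scaling $\eta$ shows that $\mR_\mu(\delta/c)\le\mR_\mu(\delta)/c$ for $0<c\le1$.

Fix a protocol, a law $Q$ and a signed measure $\nu$. Give replicate $i$ the signed law $\nu-(\int d\nu)Q$ and the others the law $Q$. Let $D_Q\nu$ be the sum over $i$ of the resulting signed measures on transcripts. It is linear in $\nu$, and
\begin{equation}\label{e:triv}
\|D_Q\nu\|\le2n\|\nu\|,\qquad\|D_Q(fQ)\|^2\le n\int f^2dQ.
\end{equation}
The second bound holds because $\|D_Q(fQ)\|=E|E[\sum_i\{f(X^i)-Ef\}\mid M]|$. Along the path $Q_y=(1-y)Q'+yQ$, differentiation and \eqref{e:triv} give
\begin{equation}\label{e:path}
\|\sM(Q)-\sM(Q')\|\le\int_0^1\|D_{Q_y}(Q-Q')\|\,dy,\qquad
\|D_{Q_y}(Q-Q')\|^2\le\frac{2nH^2(Q,Q')}{\min(y,1-y)}.
\end{equation}

\begin{lemma}\label{l:core}
Let $\Pi=\pi_1\otimes\cdots\otimes\pi_K$ and $Q\ge c\Pi$, with $c>0$. For every $b$-bit protocol:
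\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item if $r\in L^2(\Pi)$ and $E_\Pi(r\mid x_k)=0$ for all $k$, then $\|D_Q(r\Pi)\|^2\le C_Kc^{-2}n\mR_{r^2\Pi}(b/n)$;
\item if $\mu$ is a finite measure, then $\|D_Q(\mu-\|\mu\|\Pi)\|^2\le C_Kc^{-2}n^2\|\mu\|\mR_\mu(b/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: one replicate.} Consider a kernel of the form \eqref{e:rect} with $n=1$. Let $\sL_{x_S}$ be the transcript law when the nodes in $S$ hold $x_S$ and the others draw independently from their $\pi_k$. For $k\notin S$, factorization gives $\sL_{x_{S\cup\{k\}}}\sL_\varnothing=\sL_{x_S}\sL_{x_k}$ pointwise. Therefore $H(\sL_{x_{S\cup\{k\}}},\sL_\varnothing)=H(\sL_{x_S},\sL_{x_k})$. By the triangle inequality and induction,
\begin{equation}\label{e:cut}
H(\sL_x,\sL_\varnothing)\le\sum_k\{2\eta_k(x_k)\}^{1/2},\qquad\eta_k(x_k)=\tfrac12H^2(\sL_{x_k},\sL_\varnothing)\in[0,1].
\end{equation}
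Since $H^2$ is at most the Kullback--Leibler divergence, $\int\eta_kd\pi_k\le\MI(M;X_k)$, the mutual information in nats.

\emph{Step 2: part (b) for $Q=\Pi$.} Apply Step 1 to replicate $i$, with the others integrated out, to obtain functions $\eta_{ik}$. By independence, $\sum_i\int\eta_{ik}d\pi_k\le\sum_i\MI(M;X_k^i)\le b$. The total variation norm of a difference of laws is at most $2H$. Thus \eqref{e:cut}, Cauchy--Schwarz and concavity give
\[
\|D_\Pi(\mu-\|\mu\|\Pi)\|^2\le8Kn\|\mu\|\sum_{i,k}\int\eta_{ik}\,d\mu\le8Kn^2\|\mu\|\mR_\mu(b/n).
\]

\emph{Step 3: part (a) for $Q=\Pi$.} Write
\[
r=\sum_{k<K}\{E(r\mid x_k,\ldots,x_K)-E(r\mid x_{k+1},\ldots,x_K)\}.
\]
The $k$th term has mean zero given $x_k$, and also given all the other coordinates. Conditioning on a set of coordinates does not increase $\mR_{r^2\Pi}$: use Jensen's inequality for a retained coordinate and a constant $\eta$ for any other. So it suffices to treat a function $r(u,v)$, with $u=x_k$ and $v=(x_l)_{l\ne k}$, that has mean zero given either argument.

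Write $X^i=(U^i,V^i)$ and $r_i=r(X^i)$. Put $G_i=(U^1,\ldots,U^{i-1},V^{i+1},\ldots,V^n)$ and
\[
\rho_i=r_i-E(r_i\mid M,G_i,U^i)-E(r_i\mid M,G_i,V^i)+E(r_i\mid M,G_i).
\]
By \eqref{e:rect}, the whole arrays $U$ and $V$ are independent given $(M,G_i)$. Hence
\[
E(\rho_i\mid M,G_i,U)=E(\rho_i\mid M,G_i,V)=0.
\]
For $j>i$, both $r_j$ and $\rho_j$ are functions of $(M,G_i,U)$. For $j<i$, both are functions of $(M,G_i,V)$. So $\rho_i$ is orthogonal to $r_j$ and $\rho_j$ for $j\ne i$. Also $E\rho_ir_i=E\rho_i^2$ and $E(\rho_i\mid M)=0$. It follows that
\begin{equation}\label{e:orth}
\|D_\Pi(r\Pi)\|^2\le E\Big\{E\Big(\sum_ir_i\,\Big|\,M\Big)\Big\}^2\le E\Big\{\sum_i(r_i-\rho_i)\Big\}^2=\sum_i(Er^2-E\rho_i^2).
\end{equation}

Let $\Box(x,x')=r(u,v)-r(u',v)-r(u,v')+r(u',v')$. Then $4Er^2=\iint\Box^2d\Pi\,d\Pi$. Similarly, $4E\rho_i^2$ is the mean of $\Box^2$ at two copies of $X^i$ that are independent given $(M,G_i)$.

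For fixed $G_i$, the kernel $\sL$ from $X^i$ to $M$ still factorizes over all $K$ nodes, so Step 1 applies. Let $\eta_{il}$ be the average over $G_i$ of the functions in \eqref{e:cut}. By Cauchy--Schwarz, the density of the two copies with respect to $\Pi\otimes\Pi$ satisfies, almost everywhere,
\[
E_{G_i}\sum_m\frac{\sL_x(m)\sL_{x'}(m)}{\sL_\varnothing(m)}
\ge E_{G_i}\{1-\tfrac12H^2(\sL_x,\sL_{x'})\}^2
\ge1-4K\sum_l\{\eta_{il}(x_l)+\eta_{il}(x_l')\}.
\]
Bounding $\Box^2$ by four times the sum of its four squared terms yields
\[
Er^2-E\rho_i^2\le16K\sum_l\Big\{\int\eta_{il}\,r^2d\Pi+Er^2\int\eta_{il}\,d\pi_l\Big\}.
\]
Both terms in braces are bounded by the $l$th summand of $\mR_{r^2\Pi}(\int\eta_{il}d\pi_l)$.

Finally, $\int\eta_{il}d\pi_l\le\MI(M;X_l^i\mid G_i)$. By independence, this is at most $\MI(M;U^i\mid U^1,\ldots,U^{i-1},V)$ if $l=k$, and at most $\MI(M;V^i\mid V^{i+1},\ldots,V^n,U)$ otherwise. In either case the chain rule bounds the sum over $i$ by $b$. Concavity now bounds \eqref{e:orth} by $32Kn\mR_{r^2\Pi}(b/n)$.

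\emph{Step 4: general $Q$.} Write $Q=c\Pi+(1-c)Q'$ and generate each replicate from this mixture. Let $W$ record the component labels and the values drawn from $Q'$. Given $W$, we have a kernel of the form \eqref{e:rect} on $n'\le n$ replicates with law $\Pi$. Denote its derivative by $D^W$. For $\nu$ of total mass zero, $D_Q\nu=c^{-1}E(D^W\nu)$, because each replicate comes from $\Pi$ with probability $c$. Apply Steps 2 and 3 and use $n'\mR(b/n')\le n\mR(b/n)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:detect}}

Let $p,q$ be densities with respect to a common measure, and put $\hh=\hh(P,Q)$. Since $(\sqrt2+1)^2<6$,
\begin{equation}\label{e:six}
(q-p)^2\le6p(\sqrt q-\sqrt p)^2\ \text{ if }q\le2p,\qquad q-p\le6(\sqrt q-\sqrt p)^2\ \text{ if }q>2p.
\end{equation}
Split $Q-P=s\Pi+\mu$ according to these two cases. Then $|s|\Pi\le P$, $s^2\Pi\le6\hh/c$ and $0\le\mu\le6\hh$.

Put $s_k=E_\Pi(s\mid x_k)$. We have $|s_k|\le1$ and $s_k=q_k-1-m_k$, where $q_k=dQ_k/dP_k$ and $m_k=d\mu_k/dP_k$. Thus
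\[
\int s_k^2dP_k\le2\int\min\{(q_k-1)^2,1\}dP_k+2\int\min(m_k,1)\,d\mu_k\le12H^2(P_k,Q_k)+2\mR_\mu(\|\mu\|).
\]
Since $\|\mu\|\le6L/n$ and $b\ge1$, this is at most $CE_b/n$.

Let $a=\sum_k(s_k+\|\mu\|)$ and $r=s+\|\mu\|-a$. As $\int s\,d\Pi=-\|\mu\|$, the function $r$ has mean zero given each $x_k$, and
\[
Q-P=a\Pi+r\Pi+(\mu-\|\mu\|\Pi).
\]
Moreover, $\|\mu\|^2$ and $\int a^2d\Pi$ are at most $\sum_k\int s_k^2dP_k$, so $n\mR_{r^2\Pi}(b/n)\le CE_b$. The path $Q_y=(1-y)P+yQ$ dominates $(1-y)c\Pi$. By \eqref{e:triv} and Lemma \ref{l:core}, $\|D_{Q_y}(Q-P)\|\le CE_b^{1/2}/(1-y)$. The geometric mean of this bound and the one from \eqref{e:path} is $CE_b^{1/4}(1-y)^{-1/2}\min(y,1-y)^{-1/4}$. It is integrable, which proves the first claim.

For the converse, suppose first that $nH^2(P_k,Q_k)\ge\varepsilon/(2K)$ for some $k$. Node $k$ then posts the outcome of its likelihood ratio test. Otherwise there are $k$ and $\eta$ with $\int\eta\,dP_k\le b/n$ and $n\int\eta\,d\hh\ge\varepsilon/(4K)$. Node $k$ flags replicate $i$ with probability $\eta(X_k^i)$, and all nodes post the flagged replicates, at a cost of $O(\log n)$ bits each.

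In both cases the laws of the information used from one replicate are at squared Hellinger distance at least $\varepsilon/(4Kn)$. Their $n$-fold products therefore differ in norm by at least $2(1-e^{-\varepsilon/(8K)})$. The expected number of flags is at most $2b+2L$ under either law. By Markov's inequality, stopping after a large multiple of $b$ flags preserves half of this difference. \qed

\subsection{Proofs of Theorems \ref{t:reduce} and \ref{t:attain}}\label{a:red}

Throughout, \ref{c:1} holds, $b_n=o(n)$, and $A_n=\bigcup_k\{x_k\in B_{n,k}\}$ has $P(A_n)\to0$.

Let $\Pi^j$ be the normalized restriction of $P_1\otimes\cdots\otimes P_K$ to $C^j$. Consider the bounded functions $d(r\Pi^j)/dP$, where $r$ is bounded and has mean zero under $\Pi^j$ given each $x_k$. Such $r$ are dense in the orthogonal complement of the additive functions in $L^2(\Pi^j)$. Hence $f\in L^2(P)$ is orthogonal to all these functions exactly when it is additive on every $C^j$. In that case
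\[
f(x)=\sum_kf(x_k,x'_{-k})-(K-1)f(x')
\]
for almost all $(x,x')$, and fixing $x'$ shows that $f$ is additive. So $\mA$ is closed, and the functions $d(r\Pi^j)/dP$ span a dense subspace of $\mA^\perp$.

Call signed measures $\nu_n$ \emph{negligible} if, for every $c>0$, $\|D_{\bar Q}\nu_n\|\to0$ uniformly over $b_n$-bit protocols and laws $\bar Q\ge c1_{A_n^c}P$. For such $\bar Q$, \eqref{e:triv} gives
\begin{equation}\label{e:L2}
\|D_{\bar Q}(n^{-1/2}f1_{A_n^c}P)\|^2\le c^{-1}\int_{A_n^c}f^2dP.
\end{equation}

\begin{lemma}\label{l:neg}
The following sequences are negligible:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item measures $\mu_n$ carried by $A_n^c$, with $n\mu_n$ diffuse;
\item $n^{-1/2}f_n1_{A_n^c}P$, where $f_n\to0$ in probability and $f_n^21_{A_n^c}P$ is diffuse;
\item $n^{-1/2}f1_{A_n^c}P$, where $f\in\mA^\perp$.
\end{enumerate}
Further, let $Q_n,Q_n'$ be laws with $nH^2(Q_n,Q_n')=O(1)$ and $Q_n'\ge1_{A_n^c}P/3$. If $Q_n-\vartheta_nQ_n'$ is negligible for some $\vartheta_n=1+o(n^{-1/2})$, then $\|\sM(Q_n)-\sM(Q_n')\|\to0$ uniformly over $b_n$-bit protocols.
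\end{lemma}

\begin{proof}
Fix $j$. The set $C^j\setminus A_n$ is a product set. Let $\Pi_n$ be $\Pi^j$ conditioned on it. On this set $dP/d\Pi_n$ lies between two positive constants for large $n$. Define $\mR$ relative to $\Pi_n$. If $\mu_n$ is diffuse and carried by this set, then $\mR_{\mu_n}(\delta_n)\to0$ whenever $\delta_n\to0$. To see this, split $\eta$ at the level $\delta_n^{1/2}$ and use Markov's inequality.

We claim that $n^{-1/2}s_n\Pi_n$ is negligible if $s_n^2\Pi_n$ is diffuse and $E_{\Pi_n}(s_n\mid x_k)\to0$ in $L^2$ for each $k$. The additive projection of $s_n$ under $\Pi_n$ tends to zero in $L^2$, and is covered by \eqref{e:L2}. The remainder is covered by Lemma \ref{l:core}(a).

For a diffuse sequence, the upper limit of the mass outside $C^j$ tends to zero as $j\to\infty$. By \eqref{e:triv} and \eqref{e:L2}, we may therefore restrict (i) and (ii) to a fixed $C^j$.

For (i), write $\mu_n=(\mu_n-\|\mu_n\|\Pi_n)+\|\mu_n\|\Pi_n$. Apply Lemma \ref{l:core}(b) to the first term and \eqref{e:L2} to the second.

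For (ii), put $s_n=f_n\,dP/d\Pi_n$. The function $s_n1_{\{|s_n|\le1\}}$ tends to zero in $L^2$. Let $\eta_n(x_k)=\Pi_n(|s_n|>1\mid x_k)$, whose mean $\delta_n$ tends to zero. Conditional Cauchy--Schwarz gives
\[
E_{\Pi_n}\{E_{\Pi_n}(s_n1_{\{|s_n|>1\}}\mid x_k)\}^2\le\int\eta_ns_n^2\,d\Pi_n\le\mR_{s_n^2\Pi_n}(\delta_n)\to0,
\]
so the claim applies.

For (iii), density and \eqref{e:L2} reduce the problem to $fP=r\Pi^j$, with $r$ as above. Since $r$ is bounded and the marginals of $\Pi_n$ converge in norm to those of $\Pi^j$, the claim applies again.

For the last statement, use \eqref{e:path} along any sequence of protocols. For fixed $y\in(0,1)$, the contribution of $Q_n-\vartheta_nQ_n'$ tends to zero. That of $(\vartheta_n-1)Q'_n$ has square at most $n(\vartheta_n-1)^2/(1-y)\to0$. The second bound in \eqref{e:path} justifies dominated convergence.
\end{proof}

We will also need \eqref{e:red} with functions that depend on $n$. Call $f_n$ \emph{admissible} if $f_n1_{A_n^c}$ is bounded in $L^2(P)$, has mean tending to zero, and satisfies the Lindeberg condition
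\[
\int_{A_n^c}f_n^21_{\{|f_n|>\varepsilon\sqrt n\}}dP\to0\quad\text{for every }\varepsilon>0.
\]
Fixed mean-zero functions in $L^2(P)$ are admissible. For admissible $f_n$, in $L^2(1_{A_n^c}P)$,
\begin{equation}\label{e:clip}
\sqrt n\,[f_n/\sqrt n]=f_n+o(1),\qquad\sqrt n\{(1+[f_n/\sqrt n])^{1/2}-1\}=f_n/2+o(1).
\end{equation}
Also $|Q(A_n)-P(A_n)|\le H\{2P(A_n)^{1/2}+H\}$, where $H=H(P,Q)$. So, with admissible $f_n$ in place of $g_h^*$, the right side of \eqref{e:red} has mass $\vartheta_n=1+o(n^{-1/2})$. The normalized law is within $O(n^{-1/2})$ of $P$ in Hellinger distance, and eventually dominates $1_{A_n^c}P/3$.

\begin{proof}[Proof of Theorem \ref{t:reduce}]
Suppress $h$. On $A_n^c$, split $Q_n-P=n^{-1/2}s_nP+\mu_n$ according to \eqref{e:six}, and put $s_n=0$ on $A_n$. By \ref{c:3}, $s_n^2P$ and $n\mu_n$ are diffuse. By \ref{c:2}, $s_n\to g$ in probability. Now
\[
Q_n-\vartheta_nQ_n^*=\mu_n+n^{-1/2}\big\{(s_n-g)+(g-g^*)+(g^*-\sqrt n[g^*/\sqrt n])\big\}1_{A_n^c}P.
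\]
The first three terms are negligible by parts (i), (ii) and (iii) of Lemma \ref{l:neg}. The fourth is negligible by \eqref{e:L2} and \eqref{e:clip}. The last statement of the lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:attain}]
We show that the transcript is asymptotically sufficient for the reduced model. Theorem \ref{t:reduce} then gives the result. For later use, we allow $g_h^*$ in \eqref{e:red} to be replaced by admissible additive functions $f_{n,h}$, formed as fixed linear combinations of finitely many admissible additive sequences.

By \ref{c:4}, replacing $Q_{n,h}$ by $\varpi_{n,h}m_n$ on $A_n$ and renormalizing changes the $n$-fold product by $o(1)$ in norm. Up to a factor free of $h$ and a deterministic factor, the likelihood is then
\[
\prod_{i\text{ flagged}}\varpi_{n,h}(X^i)\prod_{i\text{ unflagged}}\big(1+[f_{n,h}(X^i)/\sqrt n]\big).
\]
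The first product is a function of the codes. Under every value of the parameter, the second equals
\[
\exp\Big\{n^{-1/2}\sum_{i\text{ unflagged}}f_{n,h}(X^i)-\tfrac12\int_{A_n^c}f_{n,h}^2\,dP+o_p(1)\Big\}.
\]
Indeed, off $A_n$ each reduced law is at most $2P$. The Lindeberg condition thus gives $\max_i|f_{n,h}(X^i)|=o_p(\sqrt n)$ and the law of large numbers for the squares, over unflagged $i$. It also gives $\int_{A_n^c}f_{n,h}^2|[f_{n,h'}/\sqrt n]|\,dP\to0$, on splitting at $|f_{n,h}|=\varepsilon\sqrt n$. Taylor's formula yields the display.

Each sum is $O_p(n)$. With probability tending to one, the posted residues therefore determine it up to a bounded error. The expected number of flags is at most $O\{1+nP(A_n)\}$, so the budget is exceeded with vanishing probability.

On a finite parameter set, the posterior given all the data is consequently within $o_p(1)$ of a function of $M$. It is then within $o_p(1)$ of its conditional expectation given $M$, which is the posterior given $M$. Hence Le Cam's distance tends to zero.
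\end{proof}

\subsection{Expansion of the Brown--Resnick density}

Let $f$ be the density of $Z$, and put $\osc z=\max_jz_j-\min_jz_j$. Define
\[
V(z)=\int_{y\not\le z}\lambda(y)\,dy,\qquad\omega_S(z)=\int_{y<0}\lambda(z_S,z_{S^c}+y)\,dy.
\]
Differentiating the distribution function $e^{-V}$ gives $f=e^{-V}\sum\prod_S\omega_S$, where the sum is over partitions of the sites. Both $V$ and $\omega_S$ are multiplied by $e^{-T}$ under $z\mapsto z+T\one$. The partition with one part therefore dominates, and
\begin{equation}\label{e:lim}
e^Tf(z+T\one)\to\lambda(z)\quad\text{in }C^1\text{ on compact sets, as }T\to\infty.
\end{equation}

With the gradient taken in $(z,\alpha,\phi)$, we have, locally uniformly in $(\alpha,\phi)$,
\begin{equation}\label{e:grad}
|\nabla\log f(z)|\le C\Big\{(1+\osc z)^2+\sum_je^{-z_j}\Big\}.
\end{equation}
To prove this, note that $|\nabla\log\lambda|\le C(1+\osc z)^2$, which gives $|\nabla V|\le C\sum_je^{-z_j}$. Next, $\nabla\log\omega_S$ is the mean of $\nabla\log\lambda(z_S,Z')$ given $Z'<z_{S^c}$. Here $Z'$ is Gaussian, with a nonsingular covariance free of $z$ and a mean within $C(1+\osc z)$ of $z_{S^c}$. The conditioning event has probability at least $\exp\{-C(1+\osc z)^2\}$. Jensen's inequality for $\exp(\varepsilon|Z'-EZ'|^2)$ then bounds the conditional mean of $|Z'-EZ'|^2$ by $C(1+\osc z)^2$. This proves \eqref{e:grad}.

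The Poisson point that attains $\bar Z$ has oscillation at least $\osc Z$. Counting such points gives
\begin{equation}\label{e:tail}
\Pr(T\le\bar Z<T+1,\ \osc Z\ge y)\le Ce^{-T-cy^2},\qquad y\ge0.
\end{equation}

We now use the coordinates $w_j=(e_{0j}-Y_j)/\tau_j$, and $z_j=-\kappa^{-1}\log w_j$ where $w_j>0$. Censoring replaces $w_j$ by $\min(w_j,c_j)$ for some $c_j\in(0,\infty]$. For each censoring pattern, the observed joint and block densities are restrictions of positive continuous functions of $z$. So \ref{c:1} holds, with compact boxes in $z$.

Let $F_\psi$ be the square root of the uncensored density of $w$ when $e=e_0$, and put $F=F_{\psi_0}$. This density is positive and continuously differentiable in $\psi$ on the fixed set $(0,\infty)^d$. Its score is bounded by $C(1+|z|)$ times the right side of \eqref{e:grad}, with $z$ on the Gumbel scale for $\psi$. The score thus has locally bounded fourth moments, and the Fisher information is continuous. These properties imply differentiability in quadratic mean (van der Vaart, 1998, Lemma 7.6), which is preserved by measurable maps (Le Cam and Yang, 1988). The censored score $g$ therefore exists.

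We have $\partial\log F^2/\partial w_j=-\kappa^{-1}e^{\kappa z_j}(\partial_j\log f+\kappa)$. The Gumbel margins, \eqref{e:grad} and \eqref{e:tail} give, for $y>0$ and $T\ge0$,
\begin{equation}\label{e:slab}
\int_{\min w\le y}F^2\le dy^{1/\kappa},\qquad\int_{T\le\bar z<T+1}|\nabla F|^2\le Ce^{(2\kappa-1)T},\qquad\int_{\bar z<0}|\nabla F|^2<\infty.
\end{equation}
Splitting at $\min w=2|y|$ shows that, for small $y\in\R^d$,
\begin{equation}\label{e:mod}
\|F(\cdot+y)-F\|_2^2\le C|y|^{1/\kappa}\log(1/|y|).
\end{equation}
Put $N=\log n$ and $\mO=\{w:w_j<\min(c_j,1)\text{ for all }j\}$. Nothing is censored on $\mO$.

\begin{lemma}\label{l:exp}
Let $\Delta_n=\sqrt n\{F(\cdot+a_nt)-F\}$. The following statements hold in $L^2$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\kappa>1/2$, then $a_n^{d/2}\Delta_n(a_n\cdot)\to\widetilde\lambda(\cdot+t)^{1/2}-\widetilde\lambda^{1/2}$.
\item If $\kappa=1/2$, then $\Delta_n=\frac12N^{-1/2}t^\top\zeta\,1_{\mO\cap\{\bar z\le N\}}F+o(1)$.
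\item In both cases, the observed densities satisfy
\[
\sqrt n(\sqrt{q_{n,h}}-\sqrt p)=\tfrac12v^\top g\sqrt p+\Delta_n1_\mO+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{e:lim}, $na_n^dF^2(a_nw)\to\widetilde\lambda(w)$ pointwise. The integrals over $\{\min w\le\rho\}$ also converge, because $n(1-e^{-V/n})\to V$. Scheff\'e's lemma gives convergence of the square roots in $L^2$ on this set, and likewise for their translates. On its complement, for large $\rho$, \eqref{e:slab} bounds the squared norm of the rescaled $\Delta_n$ by
\[
na_n^2|t|^2\int_{\min w>\rho a_n/2}|\nabla F|^2\le C\rho^{1/\kappa-2}.
\]
By Fatou's lemma the limit obeys the same bound. Let $\rho\to\infty$.

(ii) Assume $t\ne0$. By \eqref{e:slab}, the set $\{\min w\le2|t|a_n\}$ contributes $O(1/N)$ to $\|\Delta_n\|_2^2$. The set $\{2|t|a_n<\min w<n^{-1/2}\}$ contributes $O(N^{-1}\log N)$. For fixed $T_0$, the set $\{\bar z<T_0\}$ contributes $O(1/N)$.

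It remains to treat the slabs $\{T\le\bar z<T+1\}$ with $T_0\le T\le N$. Put $F_T(w)=e^{T/2-Td/4}F(e^{-T/2}w)$. This rescaling carries the gradient on slab $T$ isometrically to slab $0$. By \eqref{e:lim}--\eqref{e:tail},
\[
\nabla F_T\to\tfrac12\zeta\widetilde\lambda^{1/2}\quad\text{and}\quad\zeta F_T\to\zeta\widetilde\lambda^{1/2}\quad\text{in }L^2\{1/4\le\min w\le2\}.
\]
The rescaled shift has length $a_ne^{T/2}|t|\le|t|N^{-1/2}$. Now use $\Delta_n=N^{-1/2}\int_0^1t^\top\nabla F(\cdot+ya_nt)\,dy$ and the continuity of translation in $L^2$. The squared error on each slab is at most $\{\varepsilon(T_0)+o(1)\}/N$, uniformly in $T$, where $\varepsilon(T_0)\to0$ as $T_0\to\infty$. The part outside $\mO$ is included in this error by \eqref{e:tail}, since there $\osc z\ge T-C$. Sum over the slabs and let $T_0\to\infty$.

(iii) Put $\psi_n=\psi_0+v/\sqrt n$. Since $\sqrt n(F_{\psi_n}-F)$ converges in $L^2$, we have $\sqrt n\{F_{\psi_n}(\cdot+a_nt)-F_{\psi_n}\}=\Delta_n+o(1)$. By (i) and (ii), $\Delta_n1_{\mO^c}\to0$. Censoring leaves densities unchanged on $\mO$, and cannot increase the Hellinger distance on $\mO^c$. The observed root densities at $(t,v)$ and $(0,v)$ thus differ by $n^{-1/2}\{\Delta_n1_\mO+o(1)\}$. Differentiability in quadratic mean at $t=0$ finishes the proof.
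\end{proof}

The lemma supplies codes for \ref{c:4} with $\ell_n=O(\log n)$, whenever $P(A_n)\to0$. Each node reports whether its coordinates satisfy the inequalities defining $\mO$. If they do, it locates them on a grid of mesh $n^{-2\kappa}$ in $[-1,1]$. On $A_n\setminus\mO$, take $m_n=P$ and $\varpi_{n,h}=1$. On $A_n\cap\mO$, let $m_n$ be Lebesgue measure on $[-1,1]^d$, and let $\varpi_{n,h}^{1/2}$ be the average of $F(\cdot+a_nt)$ over the grid cube. By \eqref{e:mod}, averaging causes a squared error of $O(n^{-2}\log n)$. By Lemma \ref{l:exp}(iii), the other squared errors on $A_n$ are $o(1/n)$.

\subsection{Proof of Theorem \ref{t:poisson}}

Take $A_n=\{\min w\le\rho_na_n\}$, where $\rho_n\to\infty$ and $\rho_n^{1/\kappa}\log n=o(b_n)$. Then $nP(A_n)\le d\rho_n^{1/\kappa}$, so \ref{c:4} holds. By Lemma \ref{l:exp}, $\Delta_n1_{A_n^c}\to0$ in $L^2$. Hence \ref{c:2} and \ref{c:3} hold with $g_h=v^\top g$. By Theorems \ref{t:reduce} and \ref{t:attain}, it remains to find the pooled limits of the original and reduced models.

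For finitely many $h$ and a probability vector $\beta$, put $\Psi(q)=\sum_h\beta_hq_h-\prod_hq_h^{\beta_h}$. The Hellinger transform of $n$ replicates is $\{1-\int\Psi(q)\}^n$. The function $\Psi$ is homogeneous and vanishes to second order on the diagonal, so
\[
0\le\Psi(q)\le C\sum_h(\sqrt{q_h}-\sqrt p)^2.
\]
Use this bound for generalized dominated convergence. Off $A_n$, Taylor's formula gives
\[
n\int_{A_n^c}\Psi\to\tfrac12\Big(\sum_h\beta_hv_h^\top Iv_h-\bar v^\top I\bar v\Big),\qquad\bar v=\sum_h\beta_hv_h.
\]
On $A_n\setminus\mO$ the contribution vanishes. On $A_n\cap\mO$, rescale $w$ by $a_n$. The rescaled roots of $nq_{n,h}$ converge locally in measure, and their differences converge in $L^2$. Thus
\[
n\int_{A_n}\Psi\to\int\Psi\big((\widetilde\lambda(w+t_h))_h\big)\,dw.
\]
These two limits are minus the logarithms of the Hellinger transforms of $\mG(I)$ and $\mP$.

For the reduced model, normalization changes $\sqrt{nq_{n,h}^*}$ by $o(1)$ in $L^2$. By \eqref{e:clip}, the same calculation applies with $g^*$ in place of $g$. \qed

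\subsection{Proof of Theorem \ref{t:critical}}

\emph{Step 1: the space $\mH$.} The measure $ss'\lambda\,dz$ is invariant under shifts along $\one$. So $\bar z$ may be replaced by any $z_j$ in the inner product, which becomes an expectation over the Gaussian increments.

Let $\nu=r\Pi$, where $\Pi$ is uniform on a cube in $z$ and $r$ is bounded with mean zero given each block. Identify $\nu$ with its Lebesgue density, and put
\[
s_\nu(z)=\lambda(z)^{-1}\int_\R e^{-T/2}\nu(z-T\one)\,dT.
\]
Then $s_\nu\in\mH$, it vanishes when $\osc z$ is large, and $|s_\nu|\le Ce^{\bar z/2}$. Homogeneity and Fubini's theorem give $\langle s,s_\nu\rangle=\int s\,d\nu$ for $s\in\mH$. As in Appendix \ref{a:red}, the orthogonal complement of all the $s_\nu$ is exactly the additive subspace. That subspace is thus closed, and $t^\top(\zeta-\zeta^*)$ is a limit of finite sums of functions $s_\nu$.

Next let $s=\sum_ka_k(z_{\mD_k})$ belong to $\mH$. Homogeneity makes $a_k(\cdot+T\one)-e^{T/2}a_k$ almost everywhere equal to a constant $c_k(T)$. Applying two shifts in either order gives $c_k(T)=C_k(e^{T/2}-1)$, with $\sum_kC_k=0$. After adding $C_k$ to $a_k$, we may write $a_k=e^{z_{j_k}/2}\widetilde a_k(U_k)$, where $j_k\in\mD_k$ and $U_k$ is the vector of increments within block $k$.

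Given $U=(U_1,\ldots,U_K)$, the normalized Gram matrix of the functions $e^{z_{j_k}/2}$ has entries $\exp\{-\operatorname{Var}(z_{j_k}-z_{j_l}\mid U)/8\}$. It does not depend on $U$, and is positive definite because these functions are linearly independent. Therefore $\|s\|_\mH^2\ge c\sum_k\|a_k\|_\mH^2$. Truncating the $\widetilde a_k$ shows that additive functions bounded by a multiple of $e^{\bar z/2}$ are dense in the additive subspace.

\emph{Step 2: the reduced model.} Put
\[
T_n=\min\{N,\ \log(n/b_n)+2\log N\},\qquad A_n=\{\min w<e^{-T_n/2}\}.
\]
Then $T_n\to\infty$, $T_n/N\to1-\gamma$ and $nP(A_n)\le d\max(1,b_n/N^2)$. Thus \ref{c:4} holds.

Functions of $z$ are now evaluated at the observed data. Write $|s|_n^2=N^{-1}\int_{A_n^c}|s|^2dP$. Let $s\in\mH$ satisfy $|s|\le Ce^{\bar z/2}(1+\osc z)$. By \eqref{e:lim} and \eqref{e:tail}, the integral of $s^2$ over slab $T$ tends to $\|s\|^2_\mH$, and the part outside $\mO$ tends to zero. Consequently,
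\begin{equation}\label{e:norm}
|s|_n^2\to(1-\gamma)\|s\|_\mH^2,\qquad|s1_{\mO^c}|_n\to0.
\end{equation}
Choose additive $\zeta^m\to\zeta^*$ in $\mH^d$, each bounded by a multiple of $e^{\bar z/2}$. By \eqref{e:norm}, a sufficiently slow diagonal choice $\zeta_n^*=\zeta^{m_n}$ satisfies $\lim_m\limsup_n|\zeta_n^*-\zeta^m|_n=0$. Define
\[
f^\circ_{n,h}=v^\top g+N^{-1/2}t^\top\zeta1_\mO,\qquad f^*_{n,h}=v^\top g^*+N^{-1/2}t^\top\zeta_n^*.
\]
Both are admissible. Their second terms are bounded in $L^2(1_{A_n^c}P)$ and tend to zero in probability. The Lindeberg condition follows from $T_n\le N$ and \eqref{e:tail}, and passes from $\zeta^m$ to $\zeta_n^*$ by approximation.

Let $Q^\circ_{n,h}$ and $Q^*_{n,h}$ be given by \eqref{e:red}, with these two functions in place of $g_h^*$. By Lemma \ref{l:exp} and \eqref{e:clip}, $nH^2(Q_{n,h},Q^\circ_{n,h})\to0$.

\emph{Step 3: transcripts cannot distinguish $Q^\circ_{n,h}$ from $Q^*_{n,h}$.} By Lemma \ref{l:neg} and \eqref{e:clip}, it suffices to show that $n^{-1/2}(f^\circ_{n,h}-f^*_{n,h})1_{A_n^c}P$ is negligible. Lemma \ref{l:neg}(iii) covers the term $v^\top(g-g^*)$. By Step 1, \eqref{e:L2} and \eqref{e:norm}, it remains to treat $(nN)^{-1/2}s_\nu1_{\mO\setminus A_n}P$ for a fixed $\nu=r\Pi$.

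Let $\nu_T$ and $\Pi_T$ be the translates of $\nu$ and $\Pi$ by $T\one$. Put
\[
\bar\nu_n=\int_{\sqrt N}^{\log(n/b_n)}e^{-T/2}\nu_T\,dT,
\]
with $\bar\nu_n=0$ if the upper limit is the smaller. Since $T_n-\log(n/b_n)\to\infty$, this measure is carried by $\mO\setminus A_n$ for large $n$. By \eqref{e:lim}, $d\bar\nu_n/dP=s_\nu\{1+o(1)\}$ uniformly on $\mO\setminus A_n$, except on $O(\sqrt N)$ slabs. On each exceptional slab, both functions have bounded squared integral. Hence $|s_\nu1_\mO-d\bar\nu_n/dP|_n\to0$.

For $T$ in the range of integration, \eqref{e:lim} gives $1_{A_n^c}P\ge ce^{-T}\Pi_T$. Also $\mR_{r^2\Pi}(\delta)\le K\|r\|_\infty^2\delta$. For any $\bar Q$ in the definition of negligibility, Lemma \ref{l:core}(a) therefore gives $\|D_{\bar Q}\nu_T\|\le Ce^T\sqrt{b_n}$. It follows that
\[
(nN)^{-1/2}\|D_{\bar Q}\bar\nu_n\|\le C\Big(\frac{b_n}{nN}\Big)^{1/2}\int_{-\infty}^{\log(n/b_n)}e^{T/2}dT=\frac{2C}{\sqrt N}\to0.
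\]

\emph{Step 4: the limit.} The functions $f^*_{n,h}$ are additive. By the proof of Theorem \ref{t:attain}, the protocol of Section \ref{ss:prot} is asymptotically sufficient for $Q^*_{n,h}$. Together with Step 3, this shows that the limit experiment at budget $b_n$ is the pooled limit of $Q^*_{n,h}$. By Lemma \ref{l:exp} and \eqref{e:clip}, in $L^2$,
\[
2\sqrt n(\sqrt{q^*_{n,h}}-\sqrt p)=\Big\{v^\top g^*+N^{-1/2}t^\top\big(\zeta_n^*1_{A_n^c}+\zeta1_{\mO\cap\{T_n<\bar z\le N\}}\big)\Big\}\sqrt p+o(1).
\]
The function in braces satisfies the Lindeberg condition, again by \eqref{e:tail}. Its second term is bounded in $L^2$ and tends to zero in probability, so it is asymptotically orthogonal to the first. Counting slabs shows that its squared norm tends to $t^\top\{(1-\gamma)J_*+\gamma J\}t$. Taylor expansion of $\Psi$ now gives the Hellinger transform of the stated Gaussian experiment. The same argument, applied directly to Lemma \ref{l:exp}, gives the pooled limit $\mG(J)\otimes\mG(I)$.

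\emph{Step 5: the matrices.} Let $m(z)=e^{(z_j+z_l)/2}\lambda(z)$. As a function of the increments, $m$ is $R_{jl}$ times a Gaussian density. Under that density, $\nabla\log m$ has mean zero and covariance $\Theta$. Moreover,
\[
2\partial_j\log\lambda+1=2\partial_j\log m-1_{\{j=l\}}.
\]
Hence
\[
\langle\zeta_j,\zeta_l\rangle=1_{\{j=l\}}+4R_{jl}\Theta_{jl},\qquad\langle\zeta_j,e^{z_l/2}\rangle=1_{\{j=l\}},\qquad\langle e^{z_j/2},e^{z_l/2}\rangle=R_{jl}.
\]
The projection of $\zeta$ onto the span of the $e^{z_l/2}$ thus has Gram matrix $R^{-1}$. This span is contained in the additive subspace. By Step 1, the two coincide when every block is a single site. \qed

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Amari, S. (1989). Fisher information under restriction of Shannon information in multi-terminal situations. \emph{Ann. Inst. Statist. Math.}, 41:623--648.

Bar-Yossef, Z., Jayram, T.~S., Kumar, R., and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. \emph{J. Comput. System Sci.}, 68:702--732.

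Braverman, M. and Rao, A. (2014). Information equals amortized communication. \emph{IEEE Trans. Inform. Theory}, 60:6058--6069.

Brooks, J.~K. and Chacon, R.~V. (1980). Continuity and compactness of measures. \emph{Adv. Math.}, 37:16--26.

B\"ucher, A. and Segers, J. (2017). On the maximum likelihood estimator for the generalized extreme-value distribution. \emph{Extremes}, 20:839--872.

Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. \emph{SIAM J. Comput.}, 41:1299--1317.

Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. \emph{Econometrica}, 72:1445--1480.

Dombry, C., Engelke, S., and Oesting, M. (2016). Asymptotic properties of the maximum likelihood estimator for multivariate extreme value distributions. arXiv:1612.05178.

Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019). Communication complexity of estimating correlations. \emph{Proc. 51st ACM STOC}. arXiv:1901.09100.

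Hadar, U. and Shayevitz, O. (2019). Distributed estimation of Gaussian correlations. \emph{IEEE Trans. Inform. Theory}, 65. arXiv:1805.12472.

Han, T.~S. and Amari, S. (1998). Statistical inference under multiterminal data compression. \emph{IEEE Trans. Inform. Theory}, 44:2300--2324.

Hector, E.~C. and Reich, B.~J. (2022). Distributed inference for spatial extremes modeling in high dimensions. arXiv:2204.14165.

Hector, E.~C. and Song, P.~X.-K. (2021). A distributed and integrated method of moments for high-dimensional correlated data analysis. \emph{J. Amer. Statist. Assoc.}, 116:805--818.

Ibragimov, I.~A. and Has'minskii, R.~Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

Jayram, T.~S. (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. \emph{Proc. APPROX--RANDOM}.

Kabluchko, Z., Schlather, M., and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. \emph{Ann. Probab.}, 37:2042--2065.

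Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.

Le Cam, L. and Yang, G.~L. (1988). On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.}, 16:483--520.

Liu, J. (2021). A few interactions improve distributed nonparametric estimation, optimally. arXiv:2107.00211.

Smith, R.~L. (1985). Maximum likelihood estimation in a class of nonregular cases. \emph{Biometrika}, 72:67--90.

van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Watanabe, S. (2018). Neyman--Pearson test for zero-rate multiterminal hypothesis testing. \emph{IEEE Trans. Inform. Theory}, 64. arXiv:1611.08175.

Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. \emph{Ann. Math. Statist.}, 43:113--122.

\endgroup
\end{document}
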